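\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Sharp Identifiability Conditions for the Hub Model,\\ With or Without Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hub model recovers a latent network from observed groups, each of which is formed by an unobserved leader. For an asymmetric network, Zhao, Bickel and Weko (2020) proved identifiability when every two leaders are told apart by a follower, that is, a node that never forms a group. We show that followers are not needed. We give a much weaker condition, checkable in polynomial time. When ties between leaders run both ways, with arbitrary strengths, it is necessary and sufficient for all networks with a given pattern of zeros and inequalities to be identifiable. We also find all graphs on which almost every network is identifiable: the only obstructions are follower-free components that are paths, cycles, $K_4$, or $K_4$ minus an edge. Groups of at most five members determine the whole distribution, whereas groups of at most four do not, and this gives an exact criterion at each parameter value. Finally, we weaken the known conditions for the model with a null component, in a way that is sharp for networks with positive entries.
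\end{abstract}

\section{INTRODUCTION}

Many social networks are never seen directly. The record consists of groups, such as the signatories of a bill or the animals sighted together, and the ties have to be inferred from them. In the \textit{hub model} of \citet{ZW}, each group is formed by one node $i$, its hub, which recruits every other node $j$ independently with probability $A_{ij}$. Nodes that can form groups are \textit{leaders}, and the rest are \textit{followers}. Because hubs are not recorded, the model is a mixture of Bernoulli products, and it is not obvious that the distribution of the groups determines $A$.

\citet{ZW} proved identifiability among symmetric matrices, and their preprint raises the problem of finding a necessary and sufficient condition. \citet[Theorem 1]{ZBW} removed symmetry. They proved identifiability when the mixing weights are positive, the off-diagonal entries of $A$ are less than one, and
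\begin{equation}\label{old}
\text{for all leaders } i\ne j \text{ there is a follower } k \text{ with } A_{ik}\ne A_{jk}.
\end{equation}
The published version of that work \citep{He} also treats an unknown set of leaders. We know of no weaker condition in the literature. Condition \eqref{old} fails if every node can lead. It also fails in a sparse network as soon as two leaders have no ties to followers.

Our first aim is to replace \eqref{old} by sharp conditions. Theorem \ref{pattern} shows that ambiguity is confined to sets of leaders that no outside node tells apart, and that a simple four-node configuration inside such a set removes it. Theorems \ref{five} and \ref{explicit} give exact criteria at individual parameter values. Theorem \ref{generic} settles almost everywhere identifiability for every graph and every set of leaders. For instance, if all $n\ge2$ nodes lead and all entries of $A$ are positive, then almost every parameter is identifiable if and only if $n\ge5$. The main tool is that a suitable polynomial in two or three leaders can play the part of a follower. Our second aim is a corresponding improvement for the model with hubless groups (Theorem \ref{null}).

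Two other lines of work are related. Generic identifiability of unrestricted Bernoulli mixtures was studied by \citet{AMR} and \citet{BC}. After a change of basis in each variable, the results of the latter paper offer another route to Theorem \ref{generic} for complete graphs on at least six nodes. They do not address prescribed zeros or particular parameter values. Nor do they settle five nodes, since a general sum of five product tensors on five binary variables has two decompositions \citep[Proposition 4.1]{BC}. Next, for a zero-one matrix, the function $q$ in \eqref{q} below is the characteristic imset of a directed graph \citep{HLS,JS}. For acyclic graphs, its values on sets of size two and three are known to determine it. The two-node and cycle ambiguities found below are weighted counterparts of the covered edge reversals of \citet{Chi} and the cycle reversals discussed by \citet{JS}. Our use of small groups follows \citet{ZW} and \citet{ZBW}, and the notion of a module is adapted from graph theory \citep{Gal}.

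Section \ref{sec:hub} treats the asymmetric model and Section \ref{sec:null} adds the null component. Section \ref{sec:ex} gives exact examples, and Section \ref{sec:sum} discusses what remains open. Longer proofs are in the Appendix.

\section{THE ASYMMETRIC HUB MODEL}\label{sec:hub}
\subsection{Model setup}

Let $V=\{1,\dots,n\}$ be the node set and $V_L=\{1,\dots,n_L\}$ the set of leaders. We allow $n_L=n$. A group $G\subseteq V$ has distribution
\begin{equation}\label{model}
P(S)=\mathbb P(G=S)=\sum_{i\in V_L}\rho_i\prod_{j\in S}A_{ij}\prod_{j\notin S}(1-A_{ij}).
\end{equation}
The parameter space $\mathcal P$ consists of all probability vectors $\rho$ and all $A\in[0,1]^{n_L\times n}$ with $A_{ii}=1$. As in \citet{ZBW}, the true parameter always lies in
\[
\mathcal P_0=\{(\rho,A)\in\mathcal P:\ \rho_i>0\text{ and }A_{ij}<1\text{ for all }i\text{ and all }j\ne i\}.
\]

\begin{definition}
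A \textit{competitor} of $(\rho,A)$ is a point $(\tilde\rho,\tilde A)\in\mathcal P$ with the same distribution. The point $(\rho,A)$ is \textit{identifiable} if it has no competitor other than itself.
\end{definition}

No condition in this paper is imposed on competitors. In particular, they need not have the same zeros as $A$.

We work with odds. For $i\in V_L$ and $j\ne i$, put
\[
w_i=\frac{P(\{i\})}{\mathbb P(|G|=1)},\qquad a_{ij}=\frac{A_{ij}}{1-A_{ij}},\qquad
b_{ij}=\begin{cases}a_{ij}/w_j,&j\in V_L,\\ a_{ij},&j\notin V_L.\end{cases}
\]
Diagonal entries of $b$ are never used. Since $\rho_i\propto w_i\prod_{j\ne i}(1+a_{ij})$, the pair $(w,b)$ is a smooth coordinate system on $\mathcal P_0$, in which $w$ is any positive probability vector and $b$ is any nonnegative matrix. Zeros, and equalities within a column, are the same for $b$ as for $A$. By \eqref{model},
\begin{equation}\label{q}
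\frac{P(S)}{\mathbb P(|G|=1)}=q(S)\prod_{i\in S\cap V_L}w_i,\qquad\text{where}\quad
q(S)=\sum_{i\in S\cap V_L}\ \prod_{j\in S\setminus\{i\}}b_{ij}.
\end{equation}
Every competitor lies in $\mathcal P_0$, because $\tilde\rho_i\prod_{j\ne i}(1-\tilde A_{ij})=P(\{i\})>0$. Hence the competitors are exactly the pairs $(w,\tilde b)$ with $\tilde b\ge0$ and $\tilde q=q$. Likewise, two points of $\mathcal P_0$ have the same conditional distribution given $|G|\le r$ if and only if they share $w$ and the values $q(S)$ for $|S|\le r$. We write $q_{ij}$ for $q(\{i,j\})$, and so on.

\subsection{Identifiability from the pattern of the network}

Two nodes are \textit{adjacent} if one of them recruits the other with positive probability. This defines the \textit{graph} of $A$. We call $A$ \textit{two-way} if $A_{ij}>0$ implies $A_{ji}>0$ for all leaders $i,j$. This restricts only the positions of the zeros, and it holds for every positive matrix.

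\begin{definition}
A \textit{module} is a set $C$ of at least two leaders that induces a connected graph and satisfies $A_{ik}=A_{jk}$ for all $i,j\in C$ and all $k\in V\setminus C$. A \textit{fork} in $C$ consists of distinct $i,j,k,l\in C$ such that $A_{ij},A_{ik},A_{il}>0$ and $l$ is adjacent to neither $j$ nor $k$.
\end{definition}

Condition \eqref{old} is a list of inequalities within columns. To describe how much such information can yield, let $\mathcal F(A)$ be the set of $(\rho',A')\in\mathcal P_0$ such that $A'$ has the same zeros as $A$, and $A'_{ik}\ne A'_{jk}$ whenever $A_{ik}\ne A_{jk}$.

\begin{thm}\label{pattern}
Let $(\rho,A)\in\mathcal P_0$.
\begin{enumerate}
\item[(i)] If every module contains a fork, and in particular if there is no module, then $(\rho,A)$ is identifiable.
\item[(ii)] Let $A$ be two-way. Then every point of $\mathcal F(A)$ is identifiable if and only if every module of $A$ contains a fork.
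\end{enumerate}
\end{thm}

We make three remarks before the proof. First, \eqref{old} rules out all modules, so part (i) contains Theorem 1 of \citet{ZBW}.

Second, part (i) covers many networks for which \eqref{old} fails. The directed chain $1\to2\to\dots\to n$, with $n$ as its only follower, has no module. With no followers at all, take a two-way network on a connected triangle-free graph that has a node of degree at least three. Its only module is $V$, which contains a fork. Both networks are identifiable for all values of their weights.

Third, the condition can be checked in polynomial time. Start from two adjacent leaders, and keep adding any node whose column is not constant on the current set, abandoning the pair if a follower is added. Otherwise the process ends at the smallest module containing the pair. Every module contains one of these $O(n_L^2)$ modules, so only they have to be searched for forks.

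Given two matrices $b$ and $\tilde b$, write $d=\tilde b-b$. Let $\Gamma$ be the graph on $V$ whose edges are the pairs with $d_{ij}\ne0$.

\begin{lemma}\label{basic}
Suppose that $\tilde q(S)=q(S)$ for $|S|\le3$. Then $d_{ik}=0$ for followers $k$, and $d_{ij}=-d_{ji}$ for leaders $i,j$. If $ij$ is an edge of $\Gamma$ and a third node $k$ is joined in $\Gamma$ to neither $i$ nor $j$, then $b_{ik}=b_{jk}$. If $b,\tilde b\ge0$, then $\Gamma$ is a subgraph of the graph of $A$, and each component of $\Gamma$ with at least two nodes is a module.
\end{lemma}

\begin{proof}
We have $q_{ik}=b_{ik}$ for a follower $k$, and $q_{ij}=b_{ij}+b_{ji}$ for leaders $i,j$. If $d_{ik}=d_{jk}=0$, then $\tilde q_{ijk}-q_{ijk}=d_{ij}(b_{ik}-b_{jk})$. These identities give the first assertions. For nonadjacent leaders, $\tilde b_{ij}+\tilde b_{ji}=0$, so nonnegativity forces $d_{ij}=0$. Finally, if $k$ lies outside a component of $\Gamma$, then $b_{ik}=b_{jk}$ along every edge $ij$ of that component.
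\end{proof}

\begin{proof}[Proof of Theorem \ref{pattern}(i)]
Suppose there is a competitor with $d\ne0$. By Lemma \ref{basic}, some component $C$ of $\Gamma$ is a module, and so it contains a fork $i,j,k,l$. The entries between $l$ and $\{j,k\}$ vanish in both $b$ and $\tilde b$. Thus, for distinct leaders $m,m'\notin\{j,k,l\}$,
\begin{gather}
q_{mjl}=b_{mj}b_{ml},\qquad q_{mkl}=b_{mk}b_{ml},\qquad q_{mjkl}=b_{mj}b_{mk}b_{ml},\label{f1}\\
q_{mm'jl}=q_{mjl}\,b_{mm'}+q_{m'jl}\,b_{m'm},\label{f2}
\end{gather}
and the same equations hold with $\tilde b$.

Let $Z$ be the set of leaders $m\notin\{j,k,l\}$ with $q_{mjl}>0$ and $q_{mkl}>0$. It contains $i$. For $m\in Z$, the equations \eqref{f1} determine $b_{mj}$, $b_{mk}$ and $b_{ml}$. So any neighbor $m'$ of $m$ in $\Gamma$ lies outside $\{j,k,l\}$. Subtracting the two versions of \eqref{f2} gives $d_{mm'}(q_{mjl}-q_{m'jl})=0$, whence $q_{m'jl}>0$. The same holds with $k$ in place of $j$, so $m'\in Z$. It follows that $C\subseteq Z$, which contradicts $j\in C$.
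\end{proof}

Part (ii) is proved in the Appendix.

\subsection{Identifiability at a given parameter value}

Call a module $C$ \textit{flexible} if there is a nonnegative matrix $\tilde b$ on $C\times C$, different from the restriction of $b$, such that $\tilde q(S)=q(S)$ for all $S\subseteq C$ with $|S|\le5$.

\begin{thm}\label{five}
\begin{enumerate}
\item[(i)] Two points of $\mathcal P_0$ with the same conditional distribution given $|G|\le5$ have the same distribution. This is false with $4$ in place of $5$.
\item[(ii)] A point of $\mathcal P_0$ is identifiable if and only if it has no flexible module.
\end{enumerate}
\end{thm}

The proof uses polynomials in $x_1,\dots,x_n$ of degree at most one in each variable. Write $x_S=\prod_{j\in S}x_j$, let $b_i$ be row $i$ of $b$, and define
\[
L(f)=\sum_{i\in V_L}(\partial_if)(b_i),\qquad\text{so that}\quad L(x_S)=q(S).
\]
This makes sense because $\partial_if$ does not involve $x_i$. Call $h$ \textit{passive} for $b$ if $(\partial_ih)(b_i)=0$ for every leader $i$. If $h$ is passive, and $f$ involves only a set $W$ of variables that do not occur in $h$, then the product rule gives
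\begin{equation}\label{passive}
L(hf)=\sum_{l\in W\cap V_L}h(b_l)\,(\partial_lf)(b_l).
\end{equation}
The variable of a follower is passive. So is the polynomial
\[
g_{ij}=x_ix_j-b_{ij}x_i-b_{ji}x_j
\]
for any two leaders $i,j$. For distinct leaders $i,j,k,l$, put
\[
\alpha_{ij,kl}=g_{ij}(b_k)-g_{ij}(b_l),\qquad \beta_{ij,kl}=q_{ik}-q_{il}-q_{jk}+q_{jl}.
\]
Draw an arrow from a pair $\{i,j\}$ to a disjoint pair $\{k,l\}$ when $\alpha_{ij,kl}\ne0$. Call a module $C$ \textit{regular} if $|C|\ge5$ and these arrows form a strongly connected digraph on the pairs in $C$. When $|C|\ge5$, it is enough that all the $\alpha$'s in $C$ be nonzero, since two overlapping pairs are both disjoint from some third pair.

\begin{thm}\label{explicit}
Let $C$ be a module. In (i) and (ii), assume that $A$ is two-way on $C$.
\begin{enumerate}
\item[(i)] If $C$ induces a path or a triangle, then it is flexible.
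\item[(ii)] If $C$ induces a cycle $1,2,\dots,m$ with $m\ge4$, then it is flexible if and only if $\prod_ia_{i,i+1}\ne\prod_ia_{i+1,i}$, with indices modulo $m$.
\item[(iii)] Let $C$ be regular. The linear system
\begin{equation}\label{linear}
\alpha_{ij,kl}\,e_{ij}+\alpha_{kl,ij}\,e_{kl}=\beta_{ij,kl}\qquad(i,j,k,l\in C\text{ distinct})
\end{equation}
in the unknowns $e_{ij}=-e_{ji}$ has no solution, one solution, or a line of solutions. The module is flexible if and only if some solution has all $e_{ij}\ne0$, and $\tilde b_{ij}=b_{ij}+1/e_{ij}$ is nonnegative and reproduces $q(S)$ for all $S\subseteq C$ with $|S|\le5$.
\end{enumerate}
\end{thm}

Thus a regular module of any size leaves at most one real unknown once a linear system has been solved.

\subsection{Identifiability almost everywhere on a given graph}

Let $H$ be a graph on $V$ with no edge between two followers. Let $\mathcal P_H$ be the set of points of $\mathcal P_0$ at which, for $i\in V_L$ and $j\ne i$, we have $A_{ij}>0$ exactly when $ij$ is an edge of $H$. We give $\mathcal P_H$ the Lebesgue measure in its free coordinates.

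\begin{thm}\label{generic}
Almost every point of $\mathcal P_H$ is identifiable if and only if $H$ has no connected component that consists only of leaders and is one of the following: a path on at least two nodes, a cycle, the complete graph $K_4$, or $K_4$ minus an edge.
\end{thm}

In particular, if $H$ is connected, then one follower always suffices. If $H$ is connected, has at least five nodes, and is neither a path nor a cycle, then no follower is needed.

\section{THE HUB MODEL WITH A NULL COMPONENT}\label{sec:null}
\subsection{Model setup}

\citet{ZBW} allow hubless groups by adding to \eqref{model} a term $i=0$, with weight $\rho_0$ and row $A_{0j}=\pi_j\in[0,1]$. The sets $\mathcal P$, $\mathcal P_0$ and $\mathcal F(A)$ are defined as before, with row $0$ included. The \textit{hub part} of $(\rho,A)$ is obtained by deleting this component and renormalizing $\rho$. Modules and forks refer to the hub part.

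\subsection{Identifiability with a null component}

Theorem 6 of \citet{ZBW} assumes \eqref{old}, and also that each leader's row differs from $\pi$ at two followers. We replace the second assumption by the following one.
\begin{enumerate}
\item[(N)] The leaders can be ordered so that each leader $i$ has $A_{ik}\ne\pi_k$ for at least two nodes $k$, each of which is a follower or an earlier leader.
\end{enumerate}

\begin{thm}\label{null}
Let $(\rho,A)\in\mathcal P_0$ in the model with a null component.
\begin{enumerate}
\item[(i)] Under (N), every competitor has the same $\rho_0$ and $\pi$, and $(\rho,A)$ is identifiable if and only if its hub part is. In particular, it is then identifiable if every module contains a fork.
\item[(ii)] Let all entries of $A$ be positive. Then every point of $\mathcal F(A)$ is identifiable if and only if (N) holds and there is no module.
\end{enumerate}
\end{thm}

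Under (N), only the first leader has to differ from $\pi$ at two followers. An ordering, if one exists, is found by repeatedly appending any leader that qualifies.

\section{EXAMPLES}\label{sec:ex}

In both examples all nodes are leaders. Adding a constant $c_j$ to each column $j$ of $b$ replaces $q(S)$ by
\begin{equation}\label{shift}
L\Big(\prod_{j\in S}(x_j+c_j)\Big)=\sum_{U\subseteq S}q(U)\prod_{j\in S\setminus U}c_j .
\end{equation}
A common shift of $b$ and $\tilde b$ therefore does not affect whether $q$ and $\tilde q$ agree on all sets up to a given size. So we may construct real matrices and make them positive afterwards.

\begin{example}[Groups of size four are not enough]\label{four}
Let $n=5$, $\tau_1=\dots=\tau_4=0$ and $\tau_5=1/4$. Let $y_i,\tilde y_i,z_i$ be the three distinct real roots of $y^3-y=\tau_i$, and put
\[
\sigma_j=\tilde y_j-y_j,\qquad b_{ij}=\sigma_j\frac{y_i-z_j}{i-j},\qquad \tilde b_{ij}=\sigma_j\frac{\tilde y_i-z_j}{i-j}.
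\]
Fix $S$ with $|S|\ge2$, and let $\Pi(y)=\prod_{j\in S}(y-z_j)$. For $i\in S$, let $\gamma_i$ be the second divided difference of $\Pi$ at $y_i,\tilde y_i,z_i$. The increment of $\Pi(y)/(y-z_i)$ from $y_i$ to $\tilde y_i$ is $\sigma_i\gamma_i$. Hence
\[
\tilde q(S)-q(S)=\Big(\prod_{j\in S}\sigma_j\Big)\sum_{i\in S}\frac{\gamma_i}{\prod_{j\in S\setminus\{i\}}(i-j)}.
\]
Now $\gamma_i$ is the coefficient of $y^2$ in the remainder of $\Pi$ modulo $y^3-y-\tau_i$. The remainders of $y^3$, $y^4$ and $y^5$ are $y+\tau_i$, $y^2+\tau_iy$ and $\tau_iy^2+y+\tau_i$. So $\gamma_i$ does not depend on $i$ if $|S|\le4$, and it equals $\tau_i$ plus a constant if $|S|=5$. By Lagrange interpolation, $\sum_{i\in S}\prod_{j\in S\setminus\{i\}}(i-j)^{-1}=0$. Therefore $\tilde q(S)=q(S)$ for $|S|\le4$, while $\tilde q(V)\ne q(V)$.
\end{example}

\begin{example}[Regular modules of every size can be flexible]\label{two}
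Let $n\ge5$. Take $2n$ distinct reals $u_j,v_j$, and put
\[
f_j(z)=\frac1{z-u_j}-\frac1{z-v_j},\qquad b_{ij}=f_j(u_i),\qquad\tilde b_{ij}=f_j(v_i).
\]
For nonempty $S$, the function $\prod_{j\in S}f_j$ is $O(z^{-2})$ at infinity, so its residues sum to zero. That sum is $q(S)-\tilde q(S)$. For almost every $(u,v)$, all $d_{ij}$ are nonzero. Then $\psi=(f_i-b_{ji})(f_j-b_{ij})$ has a pole at $v_i$ and is not constant. Hence $\alpha_{ij,kl}=\psi(u_k)-\psi(u_l)$, which is unchanged by shifts, is nonzero almost everywhere. So $V$ is both regular and flexible.
\end{example}

\section{SUMMARY AND DISCUSSION}\label{sec:sum}

Identifiability of the hub model requires neither symmetry nor followers. It can fail only inside a module, and whether it fails is decided by groups of at most five members. For two-way networks we have found exactly which patterns guarantee identifiability everywhere, and exactly which graphs guarantee it almost everywhere.

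For fixed $n$, these results give strong consistency of the maximum likelihood estimator by the usual argument. The Kullback--Leibler divergence from the empirical distribution to the fitted one is at most that to the true one, which tends to zero almost surely. Since $\mathcal P$ is compact, every limit point of the estimator is a competitor of the true parameter.

Some questions remain open. For fork-free modules not covered by Theorem \ref{explicit}, the criterion of Theorem \ref{five} is exact, but we have not solved its polynomial system in closed form. The classifications in Theorems \ref{pattern}(ii) and \ref{generic} do not cover one-way ties between leaders. Condition (N) still requires two followers. Finally, we have not studied rates of estimation when $n$ grows.

\section*{Appendix}

Throughout, $\tilde L$ and $\tilde g_{ij}$ are defined from $\tilde b$ as $L$ and $g_{ij}$ are from $b$.

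\begin{proof}[Proof of Theorem \ref{five}]
(i) Example \ref{four} shows that $4$ does not suffice. Let $\Lambda=\tilde L-L$, and suppose that $\Lambda(x_S)=0$ for $|S|\le5$. We show that $\Lambda(x_S)=0$ for all $S$ by induction on $|S|$. Let $|S|\ge6$.

We first find a nonempty $U\subset S$ with $|U|\le3$, and a polynomial $h$ in the variables of $U$, such that $h$ is passive for both $b$ and $\tilde b$ and has coefficient $1$ on $x_U$. If $S$ contains a follower $k$, take $h=x_k$. If it contains leaders with $d_{ij}=0$, take $h=g_{ij}=\tilde g_{ij}$. Otherwise take any three nodes of $S$, say $U=\{1,2,3\}$. For $f$ in these variables, put
\[
R(f)=\Big(\big((\partial_if)(b_i)\big)_{i\in U},\ \big((\partial_if)(\tilde b_i)\big)_{i\in U}\Big)\in\mathbb R^3\times\mathbb R^3 .
\]
Since $\Lambda(f)=0$, the vector $R(f)$ lies in the five-dimensional space where the two halves have equal sums. With $\mathbf e_i$ denoting unit vectors,
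\[
R(x_i)=(\mathbf e_i,\mathbf e_i)\quad(i=1,2,3),\qquad R(g_{1j})=\big(0,\,d_{1j}(\mathbf e_1-\mathbf e_j)\big)\quad(j=2,3).
\]
These five vectors are independent because $d_{12}d_{13}\ne0$, so they span that space. Subtracting a suitable combination of the five polynomials from $x_1x_2x_3$ gives $h$ with $R(h)=0$.

Let $W=S\setminus U$. For leaders $l\ne m$ in $W$, the polynomials $hx_l$ and $hx_lx_m$ have degree at most five. By \eqref{passive}, the equation $\Lambda(hx_l)=0$ says that $h(\tilde b_l)=h(b_l)$. Call this number $\eta_l$. Then $\Lambda(hx_lx_m)=0$ says that $d_{lm}(\eta_l-\eta_m)=0$. Thus $\eta_l$ has a constant value $\eta_K$ on each component $K$ of the subgraph of $\Gamma$ induced by $W\cap V_L$. For $k\in W\setminus K$, Lemma \ref{basic} shows that $b_{lk}=\tilde b_{lk}$ has a constant value $b_{Kk}$ over $l\in K$. Applying \eqref{passive} once more,
\[
\Lambda(hx_W)=\sum_K\eta_K\,\Lambda(x_K)\prod_{k\in W\setminus K}b_{Kk}=0
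\]
by the induction hypothesis. Since $hx_W-x_S$ has degree less than $|S|$, it follows that $\Lambda(x_S)=0$.

(ii) If there is a competitor with $d\ne0$, then any component of $\Gamma$ with an edge is a flexible module, by Lemma \ref{basic}. Conversely, let $C$ be flexible, and extend $\tilde b$ by setting it equal to $b$ outside $C\times C$. For any fixed $i\in C$ and every $S$,
\[
\tilde q(S)-q(S)=\big[\tilde q(S\cap C)-q(S\cap C)\big]\prod_{k\in S\setminus C}b_{ik}.
\]
This vanishes for $|S|\le5$, and hence for all $S$ by part (i).
\end{proof}

For the next lemma, let $i,j,k,l,m$ be distinct leaders, and put $y=x_i-x_j$ and $y'=x_k-x_l$. For $f$ in the variables $x_i,x_j$ and $f'$ in $x_k,x_l$, define the bilinear forms
\[
M(f,f')=L(ff'),\qquad N(f,f')=L(ff'x_m)-L(fx_m)L(f'x_m).
\]
Define also the following affine function of $t$:
\[
\ell_{ij,kl,m}(t)=M(y,g_{kl})\,N(g_{ij}-ty,y')-N(y,g_{kl})\,M(g_{ij}-ty,y').
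\]

\begin{lemma}\label{pairs}
If $\tilde q=q$ on the subsets of $\{i,j,k,l,m\}$, then
\begin{gather}
\alpha_{ij,kl}\,d_{kl}+\alpha_{kl,ij}\,d_{ij}=\beta_{ij,kl}\,d_{ij}d_{kl},\label{k4}\\
d_{ij}\,\ell_{ij,kl,m}(d_{ij})=0.\label{k5}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{passive}, we have $L(g_{ij}g_{kl})=0$, $L(g_{ij}x_m)=g_{ij}(b_m)$ and $L(g_{ij}g_{kl}x_m)=g_{ij}(b_m)g_{kl}(b_m)$. So $M$ and $N$ vanish at $(g_{ij},g_{kl})$. Both forms depend only on $q$, so they also vanish at $(\tilde g_{ij},\tilde g_{kl})$. This pair equals $(g_{ij}-ty,\ g_{kl}-sy')$ with $t=d_{ij}$ and $s=d_{kl}$. Expanding,
\[
-tM(y,g_{kl})=sM(g_{ij}-ty,y'),\qquad -tN(y,g_{kl})=sN(g_{ij}-ty,y').
\]
The first equation is \eqref{k4}, because $M(g_{ij},y')=\alpha_{ij,kl}$, $M(y,g_{kl})=\alpha_{kl,ij}$ and $M(y,y')=\beta_{ij,kl}$. Multiply the first equation by $N(g_{ij}-ty,y')$ and the second by $M(g_{ij}-ty,y')$. Subtracting gives \eqref{k5}.
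\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
We work on the node set $C$. By Lemma \ref{basic}, we need only consider skew-symmetric $d$ supported on edges, and every such $d$ preserves $q$ on pairs.

For a triangle, the one remaining equation is $\tilde q_{123}=q_{123}$. It is affine in $d_{12}$, with coefficient $b_{13}-b_{23}$ when $d_{13}=d_{23}=0$. If this coefficient is zero, then $d_{12}$ can be varied alone. Otherwise, for small $d_{13}\ne0$ and $d_{23}=0$, the equation has a small solution $d_{12}$. Small changes preserve positivity.

For a path, or a cycle of length at least four, number the nodes consecutively and put $s_i=b_{i,i+1}$, $r_i=b_{i,i-1}$ and $\delta_i=d_{i,i+1}$. On sets of size at least three, $q$ and $\tilde q$ vanish except at consecutive triples. So the remaining equations are
\begin{equation}\label{chain}
(s_i+\delta_i)(r_i-\delta_{i-1})=s_ir_i
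\end{equation}
for the nodes $i$ with two neighbors. On a path, choose a small $\delta_1\ne0$ and solve for $\delta_2,\delta_3,\dots$ in turn. They are all small, which proves (i).

On a cycle, \eqref{chain} shows that $\delta_{i-1}=0$ if and only if $\delta_i=0$. So a nonzero solution has no zero entry, and with $e_i=1/\delta_i$ the equations become $r_ie_{i-1}=1+s_ie_i$. Going once around the cycle gives $e_m=\kappa+\lambda e_m$, where $\kappa>0$ and
\[
\lambda=\prod_i\frac{s_i}{r_i}=\prod_i\frac{a_{i,i+1}}{a_{i+1,i}} .
\]
If $\lambda=1$, there is no solution. If $\lambda<1$, there is one, and all its $e_i$ are positive. Then $s_i+\delta_i>0$, and \eqref{chain} gives $r_i-\delta_{i-1}>0$, so $\tilde b\ge0$. If $\lambda>1$, reverse the direction of the cycle. This proves (ii).

For (iii), equation \eqref{k4} shows that $d_{ij}=0$ implies $d_{kl}=0$ along each arrow. Hence
\begin{equation}\label{allnone}
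\text{in a regular module, either all $d_{ij}$ vanish or none does.}
\end{equation}
In the second case, dividing \eqref{k4} by $d_{ij}d_{kl}$ shows that $e_{ij}=1/d_{ij}$ solves \eqref{linear}. This proves that the criterion is necessary, and it is sufficient by the definition of flexibility. Along each arrow, \eqref{linear} determines $e_{ij}$ from $e_{kl}$. So one coordinate of a solution determines all the others, and the solution set has dimension at most one.
\end{proof}

We shall use two standard facts. The first is a theorem of \citet{Ol}: a connected graph with no induced paw (a triangle with one pendant edge) is triangle-free or complete multipartite. In a two-way network, a fork is exactly an induced paw or an induced $K_{1,3}$. Without an induced $K_{1,3}$, a triangle-free graph has maximum degree at most two, and a complete multipartite graph has parts of size at most two. Therefore
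\begin{equation}\label{graphs}
\begin{gathered}
\text{a two-way module without a fork induces a path, a cycle,}\\
\text{or a complete graph minus a (possibly empty) matching.}
\end{gathered}
\end{equation}
The second is a partial fraction identity. If $f_k(z)=c_k\pm1/(z-t_k)$ with distinct $t_k$, then
\begin{equation}\label{pf}
\prod_{k\in U}f_k(z')-\prod_{k\in U}f_k(z)=\sum_{k\in U}\big[f_k(z')-f_k(z)\big]\prod_{l\in U\setminus\{k\}}f_l(t_k).
\end{equation}
Indeed, $\prod_kf_k(z)-\sum_kf_k(z)\prod_{l\ne k}f_l(t_k)$ has no poles and is bounded at infinity, so it is constant.

\begin{proof}[Proof of Theorem \ref{pattern}(ii)]
If $(\rho',A')\in\mathcal F(A)$, then every module of $A'$ is a module of $A$, with the same forks. So sufficiency follows from part (i).

Now let $C$ be a module without a fork. It is enough to construct a flexible matrix $b$ on $C\times C$ that has the same zeros as $A$ there and has distinct positive entries in each column. Given such a matrix, choose any $w$, keep the columns of $A$ outside $C$, and fill the remaining nonzero positions of the columns in $C$ with new distinct values. The resulting point lies in $\mathcal F(A)$ and has $C$ as a flexible module, so it is not identifiable by Theorem \ref{five}.

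For paths and cycles, Theorem \ref{explicit} supplies the matrix. By \eqref{graphs}, it remains to treat a complete graph minus a matching, with $|C|\ge3$. Label two nodes $1$ and $2$, choosing a nonadjacent pair if there is one, and let $W=C\setminus\{1,2\}$. Choose distinct reals $t_i$, $i\in C$, such that the two nodes of each nonadjacent pair are consecutive on the line. For $k\in W$, define $f_k(z)=c_k\pm1/(z-t_k)$ as follows.
\begin{itemize}
\item If $k$ is nonadjacent to $k'\in C$, take $c_k=1/|t_{k'}-t_k|$ and the sign that makes $f_k(t_{k'})=0$.
\item If $k$ is adjacent to all other nodes of $C$, take $c_k$ large and either sign.
\end{itemize}
In both cases the remaining values $f_k(t_i)$, $i\ne k$, are positive and distinct. Set $b_{ik}=f_k(t_i)$ for $k\in W$, and $b_{12}=b_{21}=0$.

For a small $\varepsilon>0$ and $k\in W$, set
\[
d_{1k}=-d_{k1}=f_k(t_1+\varepsilon)-f_k(t_1),\qquad d_{2k}=-d_{k2}=f_k(t_2-\varepsilon)-f_k(t_2),
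\]
and let all other entries of $d$ be zero. Since $f_k'$ has constant sign, $d_{1k}d_{2k}<0$. The equation
\begin{equation}\label{line}
(b_{k1}-d_{1k})(b_{k2}-d_{2k})=b_{k1}b_{k2}
\end{equation}
therefore defines a line of positive slope in the $(b_{k1},b_{k2})$ plane. Choose a point far out on this line for each $k$, so that $\tilde b=b+d\ge0$ and columns $1$ and $2$ of $b$ have distinct entries.

We check that $\tilde q(S)=q(S)$ for all $S\subseteq C$. If $S\subseteq W$, nothing has changed. If $S$ contains exactly one of $1$ and $2$, the equality is \eqref{pf}. If $S$ contains both, then rows $1$ and $2$ contribute zero, and every other row's contribution is unchanged by \eqref{line}. Finally, if $1$ and $2$ are adjacent in the graph of $A$, add a positive constant to columns $1$ and $2$ of both matrices and use \eqref{shift}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
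We use the coordinates $(w,b)$.

\textit{Necessity.} Each listed component is a module. It suffices to show that it is flexible on a nonempty open set of weights. For paths and cycles this follows from Theorem \ref{explicit}. For $K_4$, the $12$ entries of $b$ are mapped polynomially to the $11$ values $q(S)$ with $|S|\ge2$. On the open set where this map has maximal rank, its fibers have positive dimension by the constant rank theorem. For $K_4$ minus the edge $24$, start from a flexible matrix on the cycle $1,2,3,4$, and add positive constants to columns $1$ and $3$. The result is flexible by \eqref{shift}. The eight cycle weights and the two constants are linear coordinates for the ten weights, so we obtain an open set.

\textit{Sufficiency.} Almost everywhere, the positive off-diagonal entries of $A$ are distinct. A module then has no edge leaving it, so it is a component of $H$ made of leaders. Suppose there is a competitor with $d\ne0$, and let $C$ be a component of $\Gamma$ with an edge. It is a module, and the proof of Theorem \ref{pattern}(i) shows that it has no fork. By \eqref{graphs} and the hypothesis, $C$ induces a complete graph minus a matching, and $|C|\ge5$.

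For distinct $i,j,k\in C$, at most one of the three pairs is a non-edge. So
\[
g_{ij}(b_k)=b_{ki}b_{kj}-b_{ij}b_{ki}-b_{ji}b_{kj}
\]
is a nonzero polynomial in the free weights. Each of its terms involves row $k$, which does not occur in $g_{ij}(b_l)$. Thus all $\alpha_{ij,kl}$ are nonzero outside a null set, and $C$ is regular there. By \eqref{allnone}, we reach a contradiction once we find a pair in $C$ with $d_{ij}=0$. A non-edge is such a pair.

If $C$ is complete, label five of its nodes $1,\dots,5$. By \eqref{k5}, $d_{12}=0$ unless $\ell_{12,34,5}$ and $\ell_{12,45,3}$ have a common root. The determinant $\Phi$ of the coefficients of these two affine functions is a polynomial in $b$. It remains to find one real matrix at which $\Phi\ne0$. Take
\[
b_{13}=b_{14}=b_{15}=b_{31}=b_{32}=1,\qquad b_{35}=2,
\]
with all other entries zero. Then $g_{12}=x_1x_2$, $g_{34}=x_3x_4$ and $g_{45}=x_4x_5$. For $|S|\ge2$,
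\[
q(S)=\mathbf 1(1\in S,\,2\notin S)+2^{\mathbf 1(5\in S)}\,\mathbf 1(3\in S,\,4\notin S).
\]
Substitution gives the following values.
\[
\begin{array}{c|cccccc}
(k,l,m)&M(y,g_{kl})&N(y,g_{kl})&M(g_{12},y')&M(y,y')&N(g_{12},y')&N(y,y')\\ \hline
(3,4,5)&1&1&1&0&2&-2\\
(4,5,3)&1&1&0&0&0&2
\end{array}
\]
Hence $\ell_{12,34,5}(t)=1+2t$ and $\ell_{12,45,3}(t)=-2t$, so $\Phi=-2$. Therefore $\Phi\ne0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}(i)]
Since $P(\emptyset)>0$, any competitor has $\tilde\rho_0>0$ and all $\tilde\pi_j<1$. Define the odds $a_{ij}$ as before, now including $i=0$. For leaders $i$, put
\[
\omega_i=\frac{\rho_i\prod_{j\ne i}(1-A_{ij})}{P(\emptyset)}>0,\qquad c_{ij}=a_{ij}-a_{0j}.
\]
Define $\tilde\omega_i\ge0$ in the same way. When $\tilde\omega_i>0$, put $\tilde c_{ij}=\tilde a_{ij}-a_{0j}$, subtracting the true null odds. Let $\epsilon_j=\tilde a_{0j}-a_{0j}$. For followers $j$, set $\omega_j=\tilde\omega_j=0$ and $c_{jk}=\tilde c_{jk}=0$.

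Consider the transform $P(\emptyset)^{-1}\sum_{U\subseteq S}P(U)\prod_{j\in S\setminus U}(-a_{0j})$. Component $i$ contributes
\[
\mu_i(S)=\frac{\rho_i}{P(\emptyset)}\prod_{j\in S}\big[A_{ij}-a_{0j}(1-A_{ij})\big]\prod_{j\notin S}(1-A_{ij}).
\]
Let $\tilde\mu_i(S)$ be the contribution of the competitor's component $i$ to the same transform. For nonempty $S$ we obtain
\begin{equation}\label{tr}
\prod_{j\in S}\epsilon_j+\sum_{i\in S\cap V_L}\tilde\mu_i(S)=\sum_{i\in S\cap V_L}\omega_i\prod_{j\in S\setminus\{i\}}c_{ij}.
\end{equation}
If $\tilde\omega_i>0$ and $i\in S$, then $\tilde\mu_i(S)=\tilde\omega_i\prod_{j\in S\setminus\{i\}}\tilde c_{ij}$. If $\tilde\omega_i=0$, then either $\tilde\rho_i=0$ or some off-diagonal $\tilde A_{ij}$ equals one. In both cases there is a node $j_0\ne i$ such that $\tilde\mu_i(S)=0$ whenever $j_0\notin S$. Singletons in \eqref{tr} give $\epsilon_k=0$ for all followers $k$.

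Order the nodes by $\prec$, with the followers first and the leaders as in (N). The \textit{anchors} of a leader $i$ are the first two nodes $k$ with $c_{ik}\ne0$. Both precede $i$. We prove the following statement by induction along the leaders:
\[
I(i):\quad \epsilon_i=0,\quad\tilde\omega_i=\omega_i,\quad\text{and}\quad\tilde c_{ij}=c_{ij},\ \tilde c_{ji}=c_{ji}\ \text{ for all }j\preceq k',
\]
where $k\prec k'$ are the anchors of $i$. Assume it for all earlier leaders. Then the first term of \eqref{tr} vanishes whenever $S$ contains a node preceding $i$.

\textit{Step 1.} Take $j_0$ as above if $\tilde\omega_i=0$, and take $j_0=k$ otherwise. Let $k^*$ be the first anchor of $i$ different from $j_0$. We claim that
\begin{equation}\label{claim}
\tilde c_{ji}=c_{ji}\qquad\text{and}\qquad\tilde\mu_i(\{i,j\})=\omega_ic_{ij}
\end{equation}
for all $j\preceq k^*$, except possibly for $j=j_0$ when $\tilde\omega_i=0$. The second equality follows from the first by \eqref{tr} with $S=\{i,j\}$. The first is trivial for followers, and we prove it for leaders by induction on $j$.

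Choose an anchor $l\ne j_0$ of $j$. Since $l\prec k^*$ and $l\ne j_0$, we have $c_{il}=0$. So \eqref{claim} for $l$ gives $\tilde\mu_i(\{i,l\})=0$. It follows that $\tilde\mu_i(\{i,j,l\})=0$: either $\tilde\omega_i>0$ and $\tilde c_{il}=0$, or $\tilde\omega_i=0$ and the set omits $j_0$. In \eqref{tr} with $S=\{i,j,l\}$, the terms of $i$ thus vanish on both sides. The terms of $l$ agree, by $I(j)$ and \eqref{claim} for $l$. What remains is $\omega_jc_{jl}(\tilde c_{ji}-c_{ji})=0$, which proves the claim.

Taking $j=k^*$ in \eqref{claim} gives $\tilde\mu_i(\{i,k^*\})\ne0$ on a set that omits $j_0$. Hence $\tilde\omega_i>0$, and so $k^*=k'$. We have shown that
\begin{equation}\label{step1}
\tilde c_{ji}=c_{ji}\qquad\text{and}\qquad\tilde\omega_i\tilde c_{ij}=\omega_ic_{ij}\qquad\text{for all }j\preceq k'.
\end{equation}

\textit{Step 2.} By \eqref{tr} with $S=\{k,k'\}$, we may put
\[
\delta=\omega_k(\tilde c_{kk'}-c_{kk'})=-\omega_{k'}(\tilde c_{k'k}-c_{k'k}).
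\]
The set $\{i,k,k'\}$ then gives
\begin{equation}\label{step2}
\tilde\omega_i\tilde c_{ik}\tilde c_{ik'}-\omega_ic_{ik}c_{ik'}+\delta(c_{ki}-c_{k'i})=0.
\end{equation}
We show that the last term is zero. Suppose that $\delta\ne0$, so that $k$ and $k'$ are leaders. Let $l$ be the earliest of their anchors. Then $l\prec k$, so $c_{il}=\tilde c_{il}=0$. By $I(k)$ and $I(k')$, the entries between $l$ and $\{k,k'\}$ are the same in $c$ and $\tilde c$. The set $\{k,k',l\}$ now gives $\delta(c_{kl}-c_{k'l})=0$, so $c_{kl}=c_{k'l}\ne0$. The set $\{i,k,k',l\}$ gives $c_{kl}\,\delta(c_{ki}-c_{k'i})=0$, as required.

From \eqref{step1} and \eqref{step2} we get $\omega_i^2c_{ik}c_{ik'}/\tilde\omega_i=\omega_ic_{ik}c_{ik'}$. Hence $\tilde\omega_i=\omega_i$. (This last cancellation is the one used by \citet{ZBW} when both anchors are followers.) The singleton $\{i\}$ gives $\epsilon_i=0$, and \eqref{step1} gives the rest of $I(i)$.

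Therefore $\tilde\pi=\pi$, and $P(\emptyset)$ then gives $\tilde\rho_0=\rho_0$. After the common null component is subtracted, the competitors of $(\rho,A)$ correspond exactly to the competitors of its hub part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}(ii)]
Condition (N) and the absence of modules both pass from $A$ to every point of $\mathcal F(A)$. So sufficiency follows from part (i).

A positive matrix has no fork. If it has a module $C$, apply the construction in the proof of Theorem \ref{pattern}(ii), giving row $0$ new distinct values in the columns of $C$ as well. This yields a point of $\mathcal F(A)$ whose hub part is not identifiable, so the point itself is not identifiable.

Suppose instead that (N) fails. Appending leaders for as long as possible leaves a nonempty set $C$ of leaders, each of whose rows differs from $\pi$ in at most one column outside $C$. The pair $(\omega,a)$ is a system of free coordinates on $\mathcal P_0$, and
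\begin{equation}\label{nullodds}
\frac{P(S)}{P(\emptyset)}=\prod_{j\in S}a_{0j}+\sum_{i\in S\cap V_L}\omega_i\prod_{j\in S\setminus\{i\}}a_{ij}.
\end{equation}
Take all $\omega_i=1$, and keep the columns of $A$ outside $C$. Choose distinct reals $t_i$ for $i\in C\cup\{0\}$. For $k\in C$, let $f_k(z)=c+1/(z-t_k)$ with $c$ large, and set $a_{ik}=f_k(t_i)$ for $i\in C\cup\{0\}$, $i\ne k$. Give the other off-diagonal entries of these columns new distinct positive values. This defines a point of $\mathcal F(A)$.

For a small $\varepsilon>0$ and $i\in C$, let $\epsilon_i=f_i(t_0+\varepsilon)-f_i(t_0)<0$. Set
\[
\tilde a_{0i}=a_{0i}+\epsilon_i,\qquad\tilde\omega_i=1-\epsilon_i,\qquad
\tilde a_{ik}=a_{0k}+\frac{a_{ik}-a_{0k}}{\tilde\omega_i}\quad(k\notin C),
\]
and leave everything else unchanged. All these numbers are positive. If $O\subseteq V\setminus C$ and $i\in C$, then $a_{ik}\ne a_{0k}$ for at most one $k\in O$. Hence
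\[
\tilde\omega_i\prod_{k\in O}\tilde a_{ik}-\prod_{k\in O}a_{ik}=-\epsilon_i\prod_{k\in O}a_{0k}.
\]
For $S=U\cup O$ with $U\subseteq C$, the right side of \eqref{nullodds} therefore changes by
\[
\Big[\prod_{k\in U}f_k(t_0+\varepsilon)-\prod_{k\in U}f_k(t_0)-\sum_{i\in U}\epsilon_i\prod_{k\in U\setminus\{i\}}f_k(t_i)\Big]\prod_{k\in O}a_{0k}.
\]
This is zero by \eqref{pf}. The two points have the same distribution and different null rows.
\end{proof}

\end{document}
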